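# What Survives a Reused Key? A Document-Level Race Freezes Stationary Reversible Rewriting

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated rewriting with fresh randomness erases an inherited watermark as the text mixes. A watermarking rewriter, however, may use one key at every hop. We ask how much such a pipeline can ever erase. Suppose that the rewriter samples by an exponential race over whole documents, and that its key-averaged channel is reversible with respect to the law of the inherited text. We prove that the pipeline then freezes in a fixed point or a two-cycle. It produces more than $k$ distinct texts with probability at most $2e^{-k/48}$, for every finite text space and every such channel, and no universal tail can decay faster than exponentially. Consequently, any number of hops erases at most $98\log N_\epsilon+6$ nats about the inherited key, where $N_\epsilon$ is the size of the task's largest backward fiber. The previous guarantee was $k\log N_\epsilon$ after $k$ hops. For round trips through a binary symmetric channel on long documents, we find the exact limit: the mean number of distinct texts is $e$, and with probability $5/6$ no round trip after the first changes the result. Counterexamples show that neither reversibility nor the race can be dropped.

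> *"The way up and the way down is one and the same."* (see Appendix C) — Heraclitus, tr. John Burnet (1920)

## 1 Introduction

A document may be rewritten many times before anyone tests it for a watermark. Anonymous (2026) measures the damage from one rewrite by its erased budget, which is at most $\log N_\epsilon$ when each output is admissible for at most $N_\epsilon$ inputs. Over $k$ hops, their Corollary 4 bounds the loss by $k\log N_\epsilon$. With fresh keys the damage does accumulate: an irreducible aperiodic channel eventually erases everything.

Their Example 1 shows that reusing a downstream key invalidates the Markov analysis, since two XORs with one key restore the input. They treat this as a boundary case and require fresh keys. Yet a provider with a fixed key is in this situation whenever it rewrites its own output. The pipeline then iterates one random function, and its behavior depends on how that function couples different inputs.

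What survives a reused key? We answer this for the exponential race over documents. Each single hop has exactly the law of an ordinary rewrite. But the key favors the same texts at every hop, and a reversible channel always offers the way back. Together these facts stop the pipeline after a constant expected number of hops, even if the channel never copies and would almost never backtrack under fresh keys. The rewriter's own watermark thus protects the one it inherits.

**Present work.** For a reversible channel started from its stationary law, we prove three results.

1. **When the pipeline stops.** The number of distinct rewrites has a universal exponential tail. No assumption on degree, dimension, spectral gap or copying probability is needed (Section 3).
2. **What survives.** The information lost and the distance traveled over infinitely many hops are bounded by one-hop quantities. The verifier does not need the reused key (Section 4).
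3. **Exact constants in a model.** For binary symmetric round trips on long documents, we determine the limiting law of the lifetime and the information retained forever (Section 5).

## 2 Related Work

Race sampling underlies distortion-free watermarks (Aaronson, 2023; Kuditipudi et al., 2023), usually at token level. Its document-level form is the Poisson functional representation of Li & El Gamal (2018). Analyses of repeated rewriting use mixing under fresh randomness (Zhang et al., 2023; Ponde et al., 2026), and Ameen et al. (2026) measure multi-hop removal. Wang et al. (2025) observe approximate two-cycles in successive paraphrasing and attribute them to invertibility of the task; their experiments involve no watermark key.

That symmetric weights force period at most two is classical, both for threshold networks (Goles & Olivos, 1980) and for nearest-neighbor graphs (Häggström & Meester, 1996). Our contribution is the bound on the time to reach the cycle. The closest result we know is due to Kozakova et al. (2006). For a homogeneous Poisson process in $\mathbb R^d$, they bound the probability of a nearest-neighbor chain of length $k$ by $K_d^k/k!$, where the kissing number $K_d$ controls overlaps between balls. They also obtain a factorial limit law as $d\to\infty$, and our Proposition 1 follows their method. Best-response dynamics likewise reach a two-cycle quickly when all entries of a two-player potential are i.i.d. (Ashkenazi-Golan et al., 2025). Our weights are arbitrary, so neither bounded overlap nor exchangeability is available.

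## 3 One Key at Every Hop

Let $\mathcal Y$ be a finite text space. The inherited document $Y_0$ depends on an upstream key $K_1$ and has key-averaged law $\pi$, which we take to have full support. Information is in nats, $h$ is binary entropy, and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$.

A channel $A$ on $\mathcal Y$ is *reversible* with respect to $\pi$ if

$$c(y,z):=\pi(y)A(z\mid y)=c(z,y). \tag{1}$$

Examples include symmetric noise on uniform words, conditional resampling, and Metropolis steps. Any channel alternated with its Bayes reverse is also reversible, on the disjoint union of its input and output spaces. This is an idealized round-trip translation.

**Definition 1 (Race pipeline).** The key $K_2=(W_z)_{z\in\mathcal Y}$ consists of independent standard exponential variables, independent of $(K_1,Y_0)$. Put

$$f(y)=\arg\min_z \frac{W_z}{A(z\mid y)},\qquad Y_{k+1}=f(Y_k).$$

The *lifetime* $L$ is the number of distinct texts among $Y_1,Y_2,\dots$

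Since $\Pr[f(y)=z]=A(z\mid y)$, the first hop is an ordinary use of $A$. Later inputs depend on the key, so $(Y_k)$ is generally not a Markov chain.

**Theorem 1 (Freezing).** *Let $A$ be reversible with respect to the law of $Y_0$. In the race pipeline, almost surely $Y_{k+2}=Y_k$ for all $k\ge L$. For every $k\ge0$ and every $g:\mathcal Y^2\to[0,\infty)$,*

$$\mathbb E\big[g(Y_k,Y_{k+1})\,\mathbf 1\{L>k\}\big]\le 2e^{-k/48}\,\|g(Y_0,Y_1)\|_{48}. \tag{2}$$

*In particular, $\Pr[L>k]\le 2e^{-k/48}$ and $\mathbb EL\le98$.*

The proof embeds the key in a Poisson process. A *trap* is a location where one extra point would capture the trajectory. The total volume of traps has an exponential tail, because whenever traps are filled, one of them lies on the final cycle (Section A.2). We then divide this volume among the hops and count trajectories backward from their last text. The count shows that a long trajectory with little trap volume is exponentially unlikely (Section A.4). It carries a correction for the margins by which races are won, which a scaling argument controls (Section A.3).

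The exponential form is optimal: for each $k$, there are reversible channels with $\Pr[L>k]\ge2^{-k-1}-o(1)$ (Example 1).

## 4 What a Reused Key Protects

We use the task notation of Anonymous (2026). A task assigns admissible outputs $\mathcal Y_\epsilon(y)$ to each input, and $A$ is *faithful* if it uses only those. The largest backward fiber has size

$$N_\epsilon=\max_z|\{y:z\in\mathcal Y_\epsilon(y)\}|.$$

Under (1), the erased budget $E_A=H(Y_0\mid Y_1)$ is the mean of the surprisal $\iota=-\log A(Y_0\mid Y_1)$.

**Theorem 2 (Losses stop adding).** *Under the hypotheses of Theorem 1, for every upstream scheme with averaged law $\pi$ and every $k\ge1$:*

*(i) the loss is bounded by the one-hop surprisal:*
$$I(K_1;Y_k)\ge I(K_1;Y_0)-98\|\iota\|_{48}-6;$$

*(ii) if $A$ is faithful, it is bounded by the backward fibers:*
$$I(K_1;Y_k)\ge I(K_1;Y_0)-98\log N_\epsilon-6;$$

*(iii) for every metric $d$ on texts,*
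$$\mathbb E\sup_{j}d(Y_0,Y_j)\le98\,\|d(Y_0,Y_1)\|_{48}.$$

Part (ii) replaces the hop count in the earlier pipeline bound by a constant. Part (i) also covers channels of full support, whose fibers are uninformative.

For instance, let $K_1=Y_0$ be $n$ uniform bits, and let each hop flip one uniformly chosen bit. With fresh keys, only the parity survives in the limit. With one race key, at least $n\log2-98\log n-6$ nats survive at every hop.

The conclusion reaches detectors as well. Suppose each hop makes at most $m$ edits, and a detector accepts every text within $km$ edits of $Y_0$. Then it accepts the entire infinite trajectory with probability at least $1-2e^{-k/48}$.

**Remark 1 (A mismatched upstream).** If $A$ is reversible with respect to $\pi$ but $Y_0$ has another law $P$, then $\mathbb EL\le 96D(P\|\pi)+101$. A faithful pipeline then loses at most $\mathbb EL\cdot\log N_\epsilon+1+\log\mathbb EL$ nats (Section A.6).

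## 5 How Long a Round Trip Lasts

The universal constants are conservative, and a binary model gives exact ones. A text is a word in $\{0,1\}^n$ with one of two language tags, and $\pi$ is uniform. Each hop switches the tag and flips every bit independently with fixed probability $\delta\in(0,1/2)$. The tag rules out copying. Write $\delta_j=\frac12(1-(1-2\delta)^j)$ for the crossover of $j$ fresh hops.

**Proposition 1 (Binary round trips).** *For the race pipeline of this channel, as $n\to\infty$,*

$$\Pr[L>k]\to\frac1{k!},\qquad \mathbb EL\to e,\qquad \Pr[Y_2=Y_4=Y_6=\cdots]\to\frac56 .$$

*If $K_1$ determines $Y_0$, then for every sequence $r_n\to\infty$,*

$$\frac1nI(K_1;Y_{2r_n})\to\sum_{j\ge1}\Big(\frac1{(2j-1)!}-\frac1{(2j+1)!}\Big)\big(\log2-h(\delta_{2j})\big). \tag{3}$$

Asymptotically, the pipeline continues only while each hop changes more bits than the one before (Section A.7). At $\delta=0.05$, one round trip retains about $0.379$ nats per bit, and unboundedly many retain about $0.354$. With fresh keys, the limit in (3) would be zero.

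## 6 Discussion

The averaged channel determines what one rewrite erases. Once a key is reused, it no longer determines what a pipeline erases. One reversible channel can destroy all inherited information under fresh keys and preserve most of it under a single race key. Multi-hop robustness claims should therefore state whether the downstream key was refreshed.

### 6.1 Limitations

The theorems concern an ideal race with one variable per document, one fixed channel, and no randomness outside the key. They do not cover the context-hashed token-level race in the experiments of Anonymous (2026), or an attacker who varies the prompt. We do not claim that language-model paraphrasers are reversible, and we report no experiments. The best universal decay rate lies between $1/48$ and $\log2$; we have not determined it.

**Appendix roadmap.** Sections A.1–A.5 prove Theorem 1, Section A.6 proves Theorem 2 and Remark 1, and Section A.7 proves Proposition 1. Section B contains the counterexamples, and Section C comments on the epigraph.

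## A Proofs

### A.1 The race as a point process

Let $\eta$ be a Poisson process on $\mathcal Y\times(0,\infty)$, independent of $(K_1,Y_0)$, whose intensity is counting measure times Lebesgue measure. Write $|S|$ for the intensity measure of a region $S$. A point $(z,t)$ has *text* $z$ and *height* $t$, and $W_z$ is the lowest height above $z$.

We use the multivariate Mecke formula (Last & Penrose, 2017, Ch. 4). For measurable $\Phi\ge0$,

$$\mathbb E\sum_{\substack{x_1,\dots,x_m\in\eta\\ \text{distinct}}}\Phi\big(x_1,\dots,x_m;\eta\setminus\{x_1,\dots,x_m\}\big)=\int\mathbb E\,\Phi(x_1,\dots,x_m;\eta)\,dx_1\cdots dx_m. \tag{4}$$

For a configuration $\xi$, the *race time* of a text $y$ is

$$\sigma_\xi(y)=\min_{(z,t)\in\xi}\frac{t}{c(y,z)},$$

and its *winner* $w_\xi(y)$ is the minimizing point. Every configuration below differs from $\eta$ in finitely many points, so race times are positive and finite. Ties have measure zero and are ignored.

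The pipeline visits the points $x_{i+1}=w_\eta(Y_i)$. Write $x_i=(Y_i,t_i)$ for $i\ge1$ and $\sigma_i=\sigma_\eta(Y_i)$ for $i\ge0$. Winners are the lowest points above their texts, so $L>k$ exactly when $x_1,\dots,x_{k+1}$ are distinct. For $i\ge1$, put

$$D_i=t_i\sigma_i=\frac{t_it_{i+1}}{c(Y_i,Y_{i+1})}.$$

The point $x_i$ competes in the race of $Y_{i+1}$. By (1),

$$D_{i+1}=t_{i+1}\sigma_{i+1}\le\frac{t_{i+1}t_i}{c(Y_{i+1},Y_i)}=D_i, \tag{5}$$

with equality only if $x_{i+2}=x_i$. Since $\mathcal Y$ is finite, the trajectory ends in a cycle, on which $D_i$ must be constant. The final cycle therefore has at most two points. It contains $x_L$, which proves the first assertion of Theorem 1. The same argument applies in every configuration used below.

### A.2 Traps have small volume

Call a location $(z,t)$ a *trap* if, for some $i\ge1$,

$$w_\eta(z)=x_i\quad\text{and}\quad t<c(Y_i,z)\,\sigma_i.$$

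A point added there would beat $x_{i+1}$ in the race of $Y_i$. Let $S=S(\eta)$ be the set of traps. If $w_\eta(z)=x_i$, then $\sigma_\eta(z)=t_i/c(Y_i,z)$. Hence

$$|S\cap(\{z\}\times(0,\infty))|=\frac{D_i}{\sigma_\eta(z)}\qquad\text{whenever } w_\eta(z)=x_i. \tag{6}$$

**Lemma 1.** $\mathbb E\,e^{|S|/4}\le2$.

*Proof.* Fix $Y_0=y_0$, and define $S(\xi)$ in the same way for any configuration $\xi$. We claim that if $B\subset S(\xi)$ is finite and nonempty, then the final cycle of the trajectory in $\xi\cup B$ contains a point of $B$.

Let $C$ consist of the points of the old trajectory whose text now has its winner in $B$. For $(z,t)\in B$, the old winner $w_\xi(z)$ lies in $C$, by the definition of a trap. Thus $C$ is nonempty, and the successor of any point of $B$ lies in $B\cup C$. The successor of any point of $C$ lies in $B$. The new trajectory follows the old one until it enters $B\cup C$, which it must do because $C$ is a nonempty part of the old trajectory. From then on, at least every second point is in $B$. This proves the claim.

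Let $N_m(\zeta)$ count the $m$-point sets $B\subset\zeta$ with $B\subset S(\zeta\setminus B)$. For $m\ge1$, each such $B$ contains one of the at most two points $x$ on the final cycle in $\zeta$. The set $B\setminus\{x\}$ is then counted by $N_{m-1}(\zeta\setminus\{x\})$. Since $N_0=1$, induction gives $N_m\le2^m$. By (4),

$$\mathbb E|S|^m=m!\,\mathbb EN_m(\eta)\le2^mm!.$$

Summing the exponential series proves the lemma. □

### A.3 Races are not won by large margins

Fix $k\ge0$ and let $\Omega=\{L>k\}$. On $\Omega$, put $\eta_i=\eta\setminus\{x_1,\dots,x_i\}$ for $0\le i\le k+1$. For $0\le i\le k$, we have $x_{i+1}\in\eta_i$, so $\sigma_i=\sigma_{\eta_i}(Y_i)$. Define the *margins*

$$\lambda_i=\frac{\sigma_{\eta_{i+1}}(Y_i)}{\sigma_i}>1,\qquad \Lambda=\prod_{i=0}^k\lambda_i.$$

**Lemma 2.** $\mathbb E\big[\sqrt\Lambda\,\mathbf 1_\Omega\big]\le2^{k+1}$.

*Proof.* Fix $Y_0=y_0$. Given a background configuration $\xi$ and points $(y_i,t_i)$ for $1\le i\le k+1$, write

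$$\xi_i=\xi\cup\{(y_j,t_j):j>i\}.$$

Call the tuple *greedy over $\xi$* if

$$t_i<c(y_{i-1},y_i)\,\sigma_{\xi_i}(y_{i-1})\qquad(1\le i\le k+1). \tag{7}$$

The process $\eta$ contains exactly one tuple that is greedy over its remaining points. It is found by repeatedly moving to the current winner and deleting it. By (4), the set of tuples greedy over the background $\eta$ therefore has expected volume one.

Let $r_0,\dots,r_k\ge1$. If $\Omega$ holds and every $\lambda_i>r_i$, then the trajectory satisfies (7) over $\eta_{k+1}$ with left side $r_{i-1}t_i$. Take any tuple satisfying these stronger inequalities, and replace each height $t_i$ by $r_{i-1}t_i$. Raising points cannot decrease any $\sigma_{\xi_i}$, so the new tuple is greedy. This map is injective and multiplies volume by $\prod_ir_i$. Another use of (4) gives

$$\Pr[\Omega,\ \lambda_i>r_i\text{ for all }i]\le\prod_{i=0}^kr_i^{-1}.$$

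Finally, write $\sqrt{\lambda_i}=\int_0^\infty\mathbf 1\{\lambda_i>u^2\}\,du$ and integrate over all $k+1$ variables. The result is at most

$$\Big(\int_0^\infty\min\{1,u^{-2}\}\,du\Big)^{k+1}=2^{k+1}.\qquad\square$$

### A.4 Counting trajectories backward

Let $T=\pi(Y_0)\sigma_0$. Since $\sum_zc(y,z)=\pi(y)$, the variable $T$ is standard exponential.

**Lemma 3.** *For every $\theta>0$ and $g\ge0$,*

$$\mathbb E\Big[\frac{g(Y_k,Y_{k+1})\,e^{-\theta|S|}}{T\Lambda}\,\mathbf 1_\Omega\Big]\le\theta^{-k}\,\mathbb E\,g(Y_0,Y_1).$$

*Proof.* **Dividing the trap volume.** On $\Omega$, assign to each $1\le i\le k$ the share

$$s_i=D_i\sum_z\Big(\frac1{\sigma_{\eta_{i-1}}(z)}-\frac1{\sigma_{\eta_i}(z)}\Big).$$

Fix $z$. All its differences are nonnegative, and they vanish unless $w_\eta(z)=x_j$ for some $j\le k$. In that case they vanish for $i<j$. By (5) and telescoping, the remaining terms contribute at most $D_j/\sigma_\eta(z)$. Comparison with (6) gives

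$$s_1+\dots+s_k\le|S|. \tag{8}$$

**One backward step.** We have

$$\frac1{\sigma_{\eta_{i-1}}(z)}=\max\Big\{\frac{c(z,Y_i)}{t_i},\frac1{\sigma_{\eta_i}(z)}\Big\},\qquad D_i=t_i\,\sigma_{\eta_i}(Y_i).$$

Hence $s_i=s(t_i;Y_i,\eta_i)$, where

$$s(t;y,\xi)=\sigma_\xi(y)\sum_z\Big(c(z,y)-\frac t{\sigma_\xi(z)}\Big)_+ .$$

As a function of $t$, this is continuous, piecewise linear, nonincreasing, and eventually zero. Away from its breakpoints,

$$-\partial_ts(t;y,\xi)=\sum_z\mathbf 1\{t<c(z,y)\sigma_\xi(z)\}\frac{\sigma_\xi(y)}{\sigma_\xi(z)}.$$

Changing variables from $t$ to $s$ gives, for every $y$ and $\xi$,

$$\sum_z\int_0^\infty\mathbf 1\{t<c(z,y)\sigma_\xi(z)\}\frac{\sigma_\xi(y)}{\sigma_\xi(z)}\,e^{-\theta s(t;y,\xi)}\,dt\le\frac1\theta. \tag{9}$$

**The whole trajectory.** The definitions of $T$ and $\Lambda$ give

$$\frac{\pi(Y_0)}{T\Lambda}=\frac1{\sigma_{\eta_{k+1}}(Y_k)}\prod_{i=1}^k\frac{\sigma_{\eta_i}(Y_i)}{\sigma_{\eta_i}(Y_{i-1})}. \tag{10}$$

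Write the expectation in the lemma as a sum over $y_0$ with weights $\pi(y_0)$; this is where stationarity is used. On $\Omega$, the trajectory is greedy over $\eta_{k+1}$. Let $\chi_i$ be the indicator of the $i$th inequality in (7). By (8), (10) and (4), the expectation is at most

$$\mathbb E\sum_{y_0,\dots,y_{k+1}}\int\frac{g(y_k,y_{k+1})\,\chi_{k+1}}{\sigma_\xi(y_k)}\prod_{i=1}^k\Big[\chi_i\,\frac{\sigma_{\xi_i}(y_i)}{\sigma_{\xi_i}(y_{i-1})}\,e^{-\theta s(t_i;y_i,\xi_i)}\Big]dt_1\cdots dt_{k+1},$$

where the background $\xi$ has the law of $\eta$.

Recall that $\xi_i$ involves only the tuple's points of index greater than $i$. Thus $(y_0,t_1)$ occurs only in the first bracket, and summing and integrating over it gives at most $1/\theta$ by (9). Next, $(y_1,t_2)$ occurs only in the second bracket, and so on. After $k$ such steps there remains

$$\theta^{-k}\sum_{y,z}\int_0^{c(y,z)\sigma_\xi(y)}\frac{g(y,z)}{\sigma_\xi(y)}\,dt=\theta^{-k}\sum_{y,z}c(y,z)g(y,z).$$

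Since $(Y_0,Y_1)$ has law $c$, this is the stated bound. □

### A.5 Proof of Theorem 1

On $\Omega$, factor $g=g(Y_k,Y_{k+1})$ as

$$g=\Big(\frac{g^{48}e^{-11|S|}}{T\Lambda}\Big)^{1/48}\;T^{1/48}\;\big(\sqrt\Lambda\big)^{2/48}\;\big(e^{|S|/4}\big)^{44/48}.$$

The four outer exponents sum to one. Apply Hölder's inequality, Lemma 3 with $\theta=11$ and test function $g^{48}$, the identity $\mathbb ET=1$, and Lemmas 2 and 1. This gives

$$\mathbb E[g\,\mathbf 1_\Omega]\le11^{-k/48}\;2^{2(k+1)/48}\;2^{44/48}\,\|g(Y_0,Y_1)\|_{48}\le2\Big(\frac4{11}\Big)^{k/48}\|g(Y_0,Y_1)\|_{48}.$$

Since $11/4>e$, (2) follows. Taking $g=1$ gives the tail bound, and the mean follows from

$$\sum_{k\ge0}2e^{-k/48}\le98. \tag{11}$$

□

### A.6 Proof of Theorem 2 and Remark 1

The chain rule gives

$$I(K_1;Y_0)-I(K_1;Y_k)\le I(K_1;Y_0\mid Y_k)\le H(Y_0\mid Y_k).$$

Let $J\ge1$ be the first positive index with $Y_J=Y_k$, so that $J\le L$. Then

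$$H(Y_0\mid Y_k)\le H(J)+H(Y_0,\dots,Y_{J-1}\mid J,Y_J). \tag{12}$$

The geometric law maximizes entropy on the positive integers at a given mean. Hence $H(J)\le1+\log\mathbb EL<6$.

**Surprisal.** Given $J=j$ and the endpoint $y_j$, the product $\prod_{i<j}A(y_i\mid y_{i+1})$ is a probability law on earlier paths. By (1), it is positive on every path that can occur. Cross-entropy bounds entropy, so the last term of (12) is at most

$$\sum_{i\ge0}\mathbb E\Big[\log\frac1{A(Y_i\mid Y_{i+1})}\,\mathbf 1\{L>i\}\Big]\le98\|\iota\|_{48},$$

by (2) and (11). This proves (i).

**Fibers.** A faithful pipeline has at most $N_\epsilon^j$ paths of length $j$ with a given endpoint. The last term of (12) is therefore at most $\mathbb EL\cdot\log N_\epsilon$. This proves (ii).

**Distance.** The triangle inequality gives $\sup_jd(Y_0,Y_j)\le\sum_{i<L}d(Y_i,Y_{i+1})$. Apply (2) with $g=d$, and then (11). This proves (iii).

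**A mismatched start.** Under $\pi$, Theorem 1 shows that $L$ is stochastically dominated by $1+48(\log2+X)$, with $X$ standard exponential. Hence $\log\mathbb E_\pi e^{L/96}\le\frac1{96}+\frac32\log2$. The variational inequality for relative entropy, applied to $(Y_0,K_2)$, gives

$$\mathbb E_PL\le96\big(D(P\|\pi)+\log\mathbb E_\pi e^{L/96}\big)\le96D(P\|\pi)+101.$$

The bound $H(J)\le1+\log\mathbb EL$ and the fiber count hold for every initial law, so (12) completes the proof. □

### A.7 Proof of Proposition 1

**A lower bound for each trajectory.** Fix $m\ge2$. Consider a path $y_0,\dots,y_m$ of positive probability under $A$, with $y_1,\dots,y_m$ distinct, and heights $t_1,\dots,t_m$. Put

$$T_i=\frac{t_{i+1}}{A(y_{i+1}\mid y_i)}\quad(0\le i<m),\qquad T_m=\frac{t_{m-1}}{A(y_{m-1}\mid y_m)}.$$

The region $R_i=\{(z,t):t<T_iA(z\mid y_i)\}$ has volume $T_i$. Suppose the points $(y_j,t_j)$ are present. The trajectory from $y_0$ visits them in order and then returns to $y_{m-1}$ exactly when no point lies in any $R_i$. For the $m$ points themselves, this means

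$$t_j\ge T_i\,A(y_j\mid y_i)\qquad(1\le j\le m,\ 0\le i\le m). \tag{13}$$

A Poisson background avoids all the regions with probability at least $e^{-T_0-\dots-T_m}$. Apply (4) and change variables from the heights to $T_0,\dots,T_{m-1}$. This gives

$$\Pr[L=m,\ Y_i=y_i\text{ for }i\le m]\ge\pi(y_0)\prod_{i<m}A(y_{i+1}\mid y_i)\;\mathbb E\big[e^{-T_m}\mathbf 1\{(13)\}\big], \tag{14}$$

where $T_0,\dots,T_{m-1}$ are independent standard exponentials on the right.

**The lower bounds exhaust the probability.** Draw the path from the fresh-key Markov chain. Its texts $y_1,\dots,y_m$ are distinct with probability tending to one. Let $d_i$ be the number of bits changed at hop $i$. These are independent $\mathrm{Bin}(n,\delta)$ variables, and

$$A(y_i\mid y_{i-1})=(1-\delta)^nq^{d_i},\qquad q=\frac{\delta}{1-\delta}<1.$$

All differences $|d_i-d_j|$ with $i\ne j$ tend to infinity in probability. By exchangeability, the event

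$$d_1<\dots<d_{m-1}>d_m$$

has probability tending to $1/(m-1)!-1/m!$. On this event, $T_m=T_{m-2}\,q^{d_{m-1}-d_m}$ tends to zero in probability. Moreover, (13) holds there outside a set of vanishing probability:

- For $i=j-1$, and for $(i,j)=(m,m-1)$, it is an equality.
- For $i=j+1<m$, it reads $T_{j-1}\ge T_{j+1}q^{d_{j+1}-d_j}$, and the right side tends to zero.
- For $i-j$ even, the tags give $A(y_j\mid y_i)=0$.
- For odd $|i-j|\ge3$, the distance between $y_i$ and $y_j$ exceeds $d_j$ by $n(\delta_{|i-j|}-\delta)+o(n)$ in probability. The ratio of the right side to the left therefore tends to zero.

The limits $1/(m-1)!-1/m!$ sum to one over $m\ge2$. Thus (14) shows that the law of $(L,Y_0,\dots,Y_L)$ is within $o(1)$, in total variation, of the fresh-key chain stopped at the first $m$ with $d_m<d_{m-1}$. In particular, $\Pr[L>k]\to1/k!$. Theorem 1 permits dominated convergence, so $\mathbb EL\to e$.

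**Retention.** There are no fixed points, so $Y_{2r}=Y_{2\min\{r,G\}}$ with $G=\lfloor L/2\rfloor$. We have

$$\Pr[G=j]\to\frac1{(2j-1)!}-\frac1{(2j+1)!},$$

and $G=1$ is the event $Y_2=Y_4=\cdots$. Let $V$ be the Hamming distance between $Y_0$ and $Y_{2r_n}$. By the total-variation approximation and the law of large numbers, $V/n$ converges in law to a variable equal to $\delta_{2j}$ with these limiting probabilities.

The model is invariant under translations of words, permutations of coordinates, and exchange of tags. Hence $Y_{2r_n}$ is uniform, and given $(Y_0,V)$ it is uniform on a Hamming sphere. Since $K_1$ determines $Y_0$ and is independent of $K_2$,

$$I(K_1;Y_{2r_n})=I(Y_0;Y_{2r_n})=n\log2-n\,\mathbb E\,h(V/n)+O(\log n).$$

This proves (3). □

## B Sharp Boundary Cases

**Example 1 (No universal tail is faster than exponential).** Take a $b$-ary tree of depth $\ell$, with $c$ proportional to $b^{-j}$ on edges between depths $j-1$ and $j$. Each interior level has stationary mass $1/\ell$. For fixed $k$ and $\ell\to\infty$, the start is therefore an interior vertex of depth greater than $k$ with probability tending to one.

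Let $y_0,\dots,y_{k+1}$ be the upward path from the start. The race at $y_i$ selects the parent exactly when $W_{y_{i+1}}<bW_u$ for every child $u$ of $y_i$. As $b\to\infty$, the comparisons with children on the path succeed with probability tending to one. The remaining comparisons use disjoint variables for different $i$, and succeed at each $i$ with probability tending to $1/2$. Hence $\Pr[L>k]\ge2^{-k-1}-o(1)$.

**Example 2 (Stationarity without reversibility is not enough).** On uniform $n$-bit words, let $A$ delete the first bit and append a fair bit. The uniform law is stationary, and $N_\epsilon=2$.

Inputs with different $(n-1)$-bit suffixes use disjoint race variables. So a path of $n$ hops whose input suffixes are distinct has the same probability under one key as under fresh keys. Under fresh keys, two given suffixes agree with probability $2^{1-n}$. Thus $(Y_0,Y_n)$ is within $n^22^{-n}$ in total variation of an independent uniform pair. With $K_1=Y_0$, the race pipeline loses $n\log2-o(1)$ nats.

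**Example 3 (Reusing an arbitrary key is not enough).** Let $A$ flip one uniformly chosen bit of a uniform $n$-bit word. This channel is reversible, with $N_\epsilon=n$. Instead of a race, let the key choose $f(y)\sim A(\cdot\mid y)$ independently for each input, as an ideal hash of the input would.

Paths without repeated texts have their fresh-key probabilities. For $k=\lfloor n^{1/3}\rfloor$, the first $k$ hops therefore flip distinct positions with probability $1-o(1)$. By symmetry, the loss for $K_1=Y_0$ is at least $(1-o(1))\log\binom nk$. This exceeds every constant multiple of $\log N_\epsilon$ for large $n$.

## C The Epigraph

Equation (1) gives a step and its reverse the same weight. A reused key extends this symmetry to the realized score $W_yW_z/c(y,z)$, which is the same in both directions. The pipeline can therefore move on only by finding a step with a lower score than the one it arrived by, and Theorem 1 bounds how long that can continue.
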